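# Completeness of Synchronization Engineering: Approximation in Measure of Symmetric Phase Dynamics for Four or More Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which finite-time motions of the phase differences of $N\ge4$ identical, globally coupled phase oscillators can be approximated by choosing the interaction function. The only constraints are preservation of the cyclic order and symmetry under relabeling. Every measurable family of continuous paths obeying them is reproduced to any accuracy by one time-independent trigonometric polynomial, outside a set of initial states of arbitrarily small volume. This fails for $N=2,3$, and the exceptional set cannot be removed. Outside such a set, eventually periodic targets can be followed forever at nearly the prescribed speed, and any symmetric flow, pairwise or not, can be imitated on all time windows of a given length. The polynomial depends on $N$, the target and the accuracy, and no bound on its degree is obtained.

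**Weak global feedback lets an experimenter choose one function of one variable, the phase interaction function. The behavior of a population, by contrast, is described by many functions of many variables, so one might expect that only special behaviors can be engineered. We show that with four or more oscillators this restriction disappears once a small error and a small probability of failure are allowed. Phase patterns, periodic sequences of patterns, their timing and their basins can all be prescribed together, subject only to symmetry and cyclic order. The main tool is the even part of the interaction function.**

## I. INTRODUCTION

Identical limit-cycle oscillators under weak global feedback are described by the phase model [1]

$$\dot\phi_i=\omega+\frac KN\sum_{j=1}^N H(\phi_j-\phi_i).\tag{1}$$

Kori, Rusin, Kiss, and Hudson [2,3] divided the design of collective behavior into two steps. One first finds a function $H$ under which the desired behavior has a dominant basin, and then finds a feedback that produces $H$. They showed how polynomial delayed feedback accomplishes the second step. For the first they relied on states whose stability was already understood, such as balanced clusters [4]. This leaves open how far the method reaches: for which behaviors does a suitable $H$ exist?

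The closest earlier work is that of Orosz, Moehlis, and Ashwin [5], continued by Ismail and Ashwin [6]. They used trigonometric and localized interaction functions to design cluster states with arbitrary partitions and to control their linear stability. Chaos has been found numerically for $N=4$ [7], and the constraints due to symmetry are described in Refs. [8,9]. These results concern particular states rather than the evolution of a general initial condition.

There is a reason to expect a narrow answer. For distinct $i,j,k$, the mixed derivative of $\dot\phi_i$ with respect to $\phi_j$ and $\phi_k$ vanishes in Eq. (1). This property separates pairwise from nonpairwise vector fields [10], and nonpairwise coupling has been proposed as an extension of synchronization engineering [11]. Pairwise models can fit particular nonpairwise time series [12]. General controllability and approximation theorems are also known for permutation-symmetric systems [13,14], but they switch between vector fields in time.

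Here we show that for $N\ge4$ the flows of Eq. (1) are dense, in measure, among all symmetric order-preserving motions of the phase differences. No oscillators are added, no coordinates are changed, and $H$ does not depend on time.

Three familiar ideas enter the proof. An interaction function can be modified independently near distinct phase differences [5,15]. A directed graph can be realized by equilibria and connecting orbits [16]. Passage near a destroyed equilibrium gives a long, adjustable delay [17]. The main new ingredient is that narrow *even* changes of $H$ barely affect typical orbits, yet can steer a selected orbit.

Sec. II states the results. Sec. III constructs connecting orbits, and Sec. IV assembles them into a prescribed itinerary. Sec. V treats general motions and flows, and Sec. VI returns to limit-cycle oscillators with delayed feedback. Two lemmas are proved in the Appendices.

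## II. GENERAL METHODOLOGY AND RESULTS

We work modulo a common phase shift, in $E=\mathbb R^N/\mathbb R(1,\dots,1)$, and write

$$u_{ij}(\phi)=\phi_j-\phi_i,\qquad \|v\|=\max_{i,j}|u_{ij}(v)|.$$

After rescaling time, Eq. (1) becomes

$$\dot\phi=F_H(\phi),\qquad F_H(\phi)_i=\frac1N\sum_jH(u_{ij}(\phi)).\tag{2}$$

All interaction functions are Lipschitz and $2\pi$-periodic unless stated otherwise. The flow $\Phi^H_t$ preserves the open simplex [8]

$$\Delta=\{\phi\in E:\ \phi_1<\dots<\phi_N<\phi_1+2\pi\}$$

and commutes with the relabeling $\kappa\phi=(\phi_2,\dots,\phi_N,\phi_1+2\pi)$, an isometry of order $N$. The other cyclic orders are permuted copies of $\Delta$, and cluster states lie on its boundary. Volume is normalized so that $\operatorname{vol}\Delta=1$.

Our basic result assigns a separate target to each of finitely many sets of initial states.

**Theorem 1.** *Let $N\ge4$ and $\varepsilon,\delta>0$. Let $B_1,\dots,B_n\subset\Delta$ be measurable, with the sets $\kappa^lB_a$ ($0\le l<N$, $1\le a\le n$) pairwise disjoint. Let $\gamma_a:[0,\infty)\to\overline\Delta$ be continuous and eventually periodic, with $\|\phi-\gamma_a(0)\|<\varepsilon$ on $B_a$.*

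*Then there are a trigonometric polynomial $H$ and compact sets $G_a\subset B_a$, with $\sum_a\operatorname{vol}(B_a\setminus G_a)<\delta$, such that every solution of Eq. (2) starting in $G_a$ satisfies*

$$\|\phi(t)-\gamma_a(\theta(t))\|<2\varepsilon\qquad\text{for all }t\ge0.\tag{3}$$

*Here $\theta$ is a piecewise linear function, depending on the solution, with $\theta(0)=0$ and $|\theta'-1|<\delta$.*

*For some $\eta>0$, the conclusion persists if the initial state is moved by at most $\eta$ and any measurable disturbance $\xi(t)$ with $\|\xi(t)\|\le\eta$ is added to Eq. (2).*

The condition on $\gamma_a(0)$ does not restrict the final behavior, since one can cut $B_a$ into small pieces and begin each path with a straight segment. Thus finitely many patterns or closed curves can be given prescribed basins, up to relabeling and the stated errors.

Next, fix $T>0$. A *motion* is a measurable map $\phi\mapsto\Gamma_\phi$ from $\Delta$ to $C([0,T],E)$. It is *admissible* if, for almost every $\phi$,

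$$\Gamma_\phi(0)=\phi,\qquad \Gamma_\phi([0,T])\subset\overline\Delta,\qquad \Gamma_{\kappa\phi}=\kappa\Gamma_\phi.$$

The paths may cross and need not solve a differential equation. A motion *can be engineered* if for every $\varepsilon>0$ there is a trigonometric polynomial $H$ with

$$\operatorname{vol}\Big\{\phi:\ \max_{0\le t\le T}\|\Phi_t^H\phi-\Gamma_\phi(t)\|\ge\varepsilon\Big\}<\varepsilon .$$

**Theorem 2.** *For $N\ge4$, a motion can be engineered if and only if it is admissible. For $N=2$ and $N=3$, some admissible motions cannot be engineered.*

Finally, let $V$ be any Lipschitz vector field on the $N$-torus that is equivariant under permutations and common phase shifts. It may contain interactions of every order. Let $\Psi_t$ be its flow on $E$.

**Theorem 3.** *Let $N\ge4$ and $\varepsilon,T>0$. There is a trigonometric polynomial $H$ such that, outside a set of initial states of volume less than $\varepsilon$, the solutions of Eq. (2) satisfy*

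$$\|\phi(t+s)-\Psi_s\phi(t)\|<\varepsilon\qquad\text{for all }t\ge0,\ 0\le s\le T.\tag{4}$$

*For some smooth $V$ and some $\varepsilon>0$, no $H$ achieves Eq. (4) for almost every initial state, even at $t=0$.*

The design behind these theorems has three parts:

(i) Collect most initial states at finitely many nearby equilibria, called gates.

(ii) Lay chains of gates along the target paths and join them by connecting orbits.

(iii) Open each gate, so that it holds incoming orbits for a prescribed time and then aims them at the next gate.

The difficulty is that every change of $H$ acts on whole slabs of phase space, and may destroy what has already been built. We assume $N\ge4$ in Secs. III and IV.

## III. THEORY OF INTERACTION DESIGN

### A. Local forces

For a finite set $P\subset\Delta$, let $D(P)$ be the set of differences $u_{ij}(p)$ modulo $2\pi$, with $p\in P$ and $i\ne j$. We call $P$ *nonresonant* if distinct triples $(p,i,j)$ give distinct differences. In that case $\pi\notin D(P)$. The resonant points of $\Delta$ form finitely many hyperplanes $u_{ij}\equiv u_{kl}$. These divide $\Delta$ into open convex *cells*.

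A compact convex set $B$ is *separated* if the arcs $u_{ij}(B)$, $i\ne j$, are pairwise disjoint modulo $2\pi$. Small balls about a nonresonant point are separated.

Let $f$ be supported in the arc $u_{ij}(B)$. Within $B$, adding $Nf$ to $H$ adds $f(u_{ij})$ to $\dot\phi_i$ and changes nothing else. We call this a *force on the pair* $(i,j)$. Adding the even function $Nf(u)+Nf(-u)$ adds $f(u_{ij})$ to both $\dot\phi_i$ and $\dot\phi_j$. We call this an *even force*.

Even forces can supply any velocities $f_i$ to a set $I$ of $n\ge3$ oscillators, because

$$c_{ij}=c_{ji}=\frac{f_i+f_j}{n-2}-\frac{\sum_{l\in I}f_l}{(n-1)(n-2)}\qquad\text{satisfies}\qquad\sum_{j\in I\setminus\{i\}}c_{ij}=f_i.\tag{5}$$

### B. Negligible changes

Let $D=-D$ be a finite subset of the circle. A family of interaction functions $h_w$, $w\to0$, is *negligible at $D$* if it is uniformly bounded, it is supported within $O(w)$ of $D$, and its odd part tends uniformly to zero. Its even part may be much larger than $H$.

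**Lemma 1.** *If $h_w$ is negligible, then for almost every $\phi\in\Delta$ we have $\Phi^{H+h_w}_t\phi\to\Phi^H_t\phi$, uniformly on each interval $[0,T]$.*

*Proof.* Consider the finitely many hyperplanes $u_{ij}\in D$, $i<j$, that meet $\Delta$. The map $(t,y)\mapsto\Phi^H_{-t}y$ is locally Lipschitz. If $y$ is restricted to the intersection of two hyperplanes, the domain has dimension at most $N-2$, so the image is null.

Now restrict $y$ to one hyperplane, so that domain and range both have dimension $N-1$. Wherever $F_H(y)$ is tangent to the hyperplane and the map is differentiable, its derivative annihilates $(1,F_H(y))$. By the area formula, the image of the set of tangencies is null. Hence almost every orbit of $F_H$ crosses the hyperplanes transversally and one at a time.

Fix such an orbit $\phi(t)$. It has finitely many crossings in $[0,T]$. We can choose disjoint time windows about them, and constants $\rho,c>0$, so that for small $w$ the following holds within distance $\rho$ of $\phi(t)$:

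- Outside the windows, $h_w$ does not act.
- In each window, it acts through only one unordered pair $\{i,j\}$, on one slab of width $O(w)$.
- In that window, $u_{ij}(F_H)$ has a fixed sign and modulus at least $2c$.

The even part of $h_w$ contributes equally to $\dot\phi_i$ and $\dot\phi_j$, so it cancels from $\dot u_{ij}$. While the perturbed orbit is $\rho$-close to $\phi(t)$, it therefore crosses each slab at speed at least $c$. The bounded perturbation acts for a total time $O(w)$, and Gronwall's inequality for $F_H$ bounds the deviation by $O(w)$. For small $w$, the deviation thus never reaches $\rho$. ∎

### C. Gates and links

Let $C_k=\{v\in E:\ v_i>v_k\text{ for all }i\ne k\}$. A nonresonant point $p$ is a *gate with hub $k$* if, near $p$, the coordinates $z_i=u_{ki}(\phi-p)$ obey

$$\dot z_i=|z_i|,\qquad i\ne k.\tag{6}$$

For $b\in C_k$, the rays $p-e^{-t}b$ and $p+e^tb$ are solutions while they are near $p$. An orbit *enters* $p$ if it ends with a ray of the first kind, and *leaves* $p$ if it begins with one of the second kind. Given an open set $U$ containing gates $p$ and $q$, a *link* from $p$ to $q$ in $U$ is an orbit in $U$ that leaves $p$ and enters $q$.

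Lemma 1 has the following consequence.

**Persistence.** *Let $P$ be a finite set of gates, and let $h_w$ be negligible at a set disjoint from $D(P)$. Fix $p,q\in P$ and an open set $U\subset\Delta$ containing $q$. For sufficiently small $w$:*

*(a) The points of $P$ remain gates.*

*(b) The set $W$ of states whose forward orbits stay in $U$ and enter $q$ loses arbitrarily little volume.*

*(c) If there was a link from $p$ to $q$ in $U$, there still is one.*

Indeed, the vector field is unchanged on fixed neighborhoods of the gates, which gives (a). Since the cones are open, $W$ is open, and by Lemma 1 almost every point of $W$ keeps its defining property for all small $w$. This gives (b). For (c), the set $W$ meets the exit cone of $p$, inside the unchanged neighborhood, in a nonempty open set. Any point of that set to which Lemma 1 applies lies on a new link.

Gates can be placed at will.

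**Lemma 2.** *For any nonresonant $p$ and any $k$, there is a family $h_w$, negligible at $D(\{p\})$, that makes $p$ a gate with hub $k$. It satisfies $\sup|h_w|\le C\|F_H(p)\|+O(w)$, where $C$ depends only on $N$.*

*Proof.* We add three terms, each multiplied by an even cutoff that equals one near $D(\{p\})$ and is supported within $w$ of it. The first is $H(d)-H(u)$ near each $d\in D(\{p\})$, which makes the vector field constant near $p$. The second consists of constant even forces, given by Eq. (5), that cancel $F_H(p)$. The third is the force $|z_i|$ on each pair $(i,k)$. The first and third terms are $O(w)$. ∎

The next lemma is the central step. The oscillators are displaced one at a time, while the other $N-1$ form an almost rigid group driven by narrow even forces.

**Lemma 3.** *Let $p,q$ be gates with hubs $k,k'$. Suppose that $v=q-p$ lies in $C_{k'}$ and has distinct coordinates, and that the closed ball $B$ of radius $3\|v\|$ about $p$ is separated. Then there is an even negligible family $h_w$ such that $H+h_w$ has a link from $p$ to $q$ inside $B$. The set at which it is negligible can be taken disjoint from any given finite set.*

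*Proof.* We first prescribe a curve and then make it an orbit.

*The curve.* Choose $b\in C_k$ with distinct coordinates. Renumber the indices and choose representatives in $\mathbb R^N$ so that

$$0<v_1<\dots<v_N\le2\|v\|,\qquad b_i<-v_N\ \text{ for all }i.$$

Fix a small $r>0$. For $w\ll r$, take a smooth function $\sigma$ with $0<\dot\sigma\le r$ and

$$\sigma=(r-w)e^t\quad(t\le0),\qquad\sigma=2r-(r-w)e^{N-t}\quad(t\ge N).$$

Then $|\sigma-r|\le w$ on $[0,N]$. Let $\beta_m(t)$ be a fixed smooth nondecreasing function, equal to $0$ for $t\le m-\frac12$ and to $1$ for $t\ge m$. Put $s=1-2r+\sigma$ and

$$\phi_i(t)=p_i+(1-\beta_i)\,\sigma b_i+\beta_i\,s\,v_i.\tag{7}$$

For small $r$, this curve lies inside $B$. It solves Eq. (2) for $t\le0$, where it leaves $p$, and for $t\ge N$, where it enters $q$. Its velocity is bounded independently of $w$.

For $i<j$, the difference $u_{ij}(\phi(t)-p)$ is the convex combination

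$$(1-\beta_i)U_0+(\beta_i-\beta_j)U_1+\beta_jU_2,$$

where

$$U_0=\sigma(b_j-b_i),\qquad U_1=\sigma b_j-sv_i,\qquad U_2=s(v_j-v_i).$$

For small $r$ we have $U_1<U_0<U_2$ at all times. Also $\dot U_0$ has a fixed nonzero sign, $\dot U_1<0$, and $\dot U_2>0$. This implies:

(F) *If $\beta_i(t),\beta_j(t)\in\{0,1\}$, then $u_{ij}(\phi(t))$ has nonzero derivative and differs from all its earlier values.*

In the case $U_0$, the difference has been strictly monotone so far. In the case $U_1$ it is at a record low, and in the case $U_2$ at a record high.

*The forces.* Let $R(t)\in E$ be the velocity of the curve minus the current vector field along it. We make $N$ corrections, such that after the $m$th one $R=0$ for $t\le m$ and for $t\ge N$. This holds for $m=0$.

For the $m$th correction, let $J=[m-1,\min(m+\frac12,N)]$. Take a Lipschitz function $\chi:J\to[0,1]$ that equals one on $[m-1,m]$ and, if $m<N$, vanishes at $m+\frac12$. Then $\chi R$ vanishes at both ends of $J$. Represent it by the vector $f(t)$ with $f_m=0$, and define $c_{ij}(t)$ by Eq. (5) with $I=\{1,\dots,N\}\setminus\{m\}$. This uses $N\ge4$.

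For $i,j\in I$, property (F) holds throughout $J$. We may therefore regard $c_{ij}$ as a Lipschitz function of $u_{ij}$, extend it by zero, and add it as an even force. Since $B$ is separated, these forces add exactly $\chi R$ to the vector field along the curve during $J$. By (F) at times in $J$, they do not act before $J$. By (F) at times $t>N$, they do not act after time $N$. This completes the induction.

Each correction is bounded by a constant times the preceding $\sup\|R\|$, so the sum $h_w$ is uniformly bounded. It is supported within $O(w)$ of the points $\pm(u_{ij}(p)+U_l|_{\sigma=r})$. The offsets are

$$r(b_j-b_i),\qquad r(b_j+v_i)-v_i,\qquad(1-r)(v_j-v_i),$$

which are nonconstant affine functions of $r$. All but finitely many small $r$ therefore avoid both the given finite set and $D(\{p,q\})$. For small $w$, the points $p$ and $q$ remain gates, and the curve (7) is a link. ∎

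This link may be very unstable. That causes no difficulty, because Lemma 6 below aims orbits at it with arbitrary precision.

### D. Crossing a resonance

Lemma 3 works inside one cell. We pass between cells at equilibria, where small forces suffice.

**Lemma 4.** *Let $c\in\Delta$ lie on exactly one resonance hyperplane, and let $F_H(c)=0$. There is a family $h_w$, negligible at $D(\{c\})$ and with $h_w(\pi)=0$, such that $H+h_w$ has a nonresonant pair of gates within $O(w)$ of $c$. They are joined by a straight link that crosses the hyperplane in a prescribed direction.*

*Proof.* Call $(i,j)$ *good* if no other ordered pair has the same difference at $c$, modulo $2\pi$. A coincidence $u_{ij}(c)\equiv u_{kl}(c)$ requires $i\ne k$ and $j\ne l$. It identifies the normal form of the hyperplane, up to a factor, as $\phi_j+\phi_k-\phi_i-\phi_l$. This form has at most two coefficients of each sign, and those of $\phi_i$ and $\phi_j$ have opposite signs. Each $i$ thus has at most two bad partners. Since $N\ge4$, it has a good partner $j(i)$.

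Choose $v$ pointing across the hyperplane in the desired direction, with all the numbers $-u_{ij}(v)$ and $2u_{ij}(v)$, $i\ne j$, distinct. For small $w$, the points $p=c-wv$ and $q=c+2wv$ form a nonresonant pair. Make them gates by Lemma 2, with the hub at the smallest coordinate of $v$. Since $F_H=O(w)$ there, sufficiently narrow cutoffs give changes of size $O(w)$, with disjoint supports that avoid $\pi$.

Consider the curve $c+\sigma v$, with $-w<\sigma<2w$ and $\dot\sigma=\min(\sigma+w,\,2w-\sigma)$. Its velocity minus the vector field is a Lipschitz function of $\sigma$ of size $O(w)$, which vanishes near both ends. Take the representative with zero mean, and add its $i$th component as a force on the good pair $(i,j(i))$. Near $c$, this force acts on no other pair, and it vanishes near $D(\{p,q\})$. The curve is now a link, and the total change is $O(w)$. ∎

## IV. ENGINEERING A PRESCRIBED ITINERARY

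Parts (i) and (iii) of the design rest on two lemmas, proved in Appendices A and B.

**Lemma 5 (capture).** *Let $A\subset\Delta$ be compact, with the sets $\kappa^lA$, $0\le l<N$, pairwise disjoint. For every sufficiently large integer $M$ and every $\delta>0$, there is an $H$ vanishing on $L=(2\pi/M)\mathbb Z$, with a finite nonresonant set $P$ of gates such that $D(P)\cap L=\emptyset$. Outside a set of volume $\delta$, each orbit from $A$ stays within $2\pi/M$ of its initial point and enters a gate of $P$.*

At a gate, consider a box $Q=\{|z_i|\le r\}$ on which Eq. (6) holds and whose double $2Q$ is separated. Write $Q^-=\{-r<z_i<0\}$ and $Q^+=\{0<z_i<r\}$, the inequalities holding for all $i\neq k$.

**Lemma 6 (opening).** *Let $S\subset Q^-$ be compact and $O\subset Q^+$ be open and nonempty. For all large $\tau$ there is a change of $H$ of size $O(1/\tau)$, supported in the arcs $u_{ij}(2Q)$, with the following effect. Every orbit from $S$ lies in $O$ at some time $\tau+O(\log\tau)$, and stays in the interior of $Q$ until then.*

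*Proof of Theorem 1.*

*Step 1: Routes.* After subdividing and discarding null sets, we may assume that each $B_a$ lies in one cell $U_{a,0}$. Choose compact sets $A_a\subset B_a$ of almost full volume.

Choose $\tau_a>0$ dividing a period of $\gamma_a$, so small that $\gamma_a$ varies by less than $\varepsilon$ on intervals of length $\tau_a$. Put

$$W_{a,m}=\{\phi\in\Delta:\ \|\phi-\gamma_a(m\tau_a)\|<\varepsilon\}.$$

These sets are open and convex, consecutive ones intersect, and $B_a\subset W_{a,0}$. They are eventually periodic in $m$. We identify large indices modulo the period, which leaves finitely many pairs $(a,m)$.

For $m\ge1$, choose a cell $U_{a,m}$ meeting $W_{a,m-1}\cap W_{a,m}$. For $m\ge0$, a generic segment in $W_{a,m}$ from $U_{a,m}$ to $U_{a,m+1}$ crosses the resonance hyperplanes one at a time. Move the crossing points slightly within their hyperplanes, so that all their differences lie in $2\pi\mathbb Q$ and no two of the points share a difference other than $\pi$. This is possible because the hyperplanes are rational, and a difference is constant on one of them only if it equals $\pi$ modulo $2\pi$ there.

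*Step 2: Capture and crossings.* Apply Lemma 5 to $\bigcup A_a$. Take $M$ so large that the closed $2\pi/M$-neighborhoods of the $A_a$ are disjoint and lie in $U_{a,0}\cap W_{a,0}$. Also take it divisible by all denominators of the crossing points. Call the gates that capture points of $A_a$ its *initial gates*.

All differences of the crossing points lie in $L$, so these points are equilibria. Apply Lemma 4 to them in turn. For small $w$, the remaining crossing points stay equilibria, and their differences avoid those of the new gates. Persistence applies each time, and the set of all gates stays nonresonant.

*Step 3: Chains.* For $m\ge1$, use Lemma 2 to install a *main gate*

$$y_{a,m}\in U_{a,m}\cap W_{a,m-1}\cap W_{a,m},$$

again keeping the set of gates nonresonant. To complete the routes we must join finitely many pairs of gates $p,q$. Each pair lies in an open convex set $U$, the intersection of a cell with some $W_{a,m}$.

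Take a polygon from $p$ to $q$ in $U$ whose last direction lies in the cone $C_k$ of $q$. By compactness, balls of some fixed radius centered near the polygon are separated and lie in $U$. Subdivide the polygon much more finely than this radius. Perturb its interior vertices so that every step has distinct coordinates, and so that the vertices and the existing gates form a nonresonant set.

Install a gate at each interior vertex, with the hub at the smallest coordinate of the incoming step. Then link consecutive gates by Lemma 3, avoiding the differences of all gates.

There are finitely many operations, and persistence preserves the earlier links at each one. Allow the $j$th operation to lose captured volume at most $2^{-j}\delta/2$, and keep the initial losses below $\delta/2$. We obtain a Lipschitz function $H_*$ and compact sets $G_a\subset A_a$ of the required volume, with these properties:

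- Orbits from $G_a$ stay in $W_{a,0}$ and enter initial gates of $A_a$.
- Every gate has one designated outgoing link.
- The designated links lead from these initial gates to $y_{a,1}$ inside $W_{a,0}$, and from $y_{a,m}$ to $y_{a,m+1}$ inside $W_{a,m}$. No initial or main gate occurs in between.

*Step 4: Timing.* Choose boxes $Q_p$ so small that all the arcs $u_{ij}(2Q_p)$, over all gates, are disjoint. Require also that $Q_p$ lie in each $W_{a,m}$ containing $p$.

For each designated link from $p$ to $q$, choose a small open ball $O_p\subset Q_p^+$ centered on it. Its closure is carried into $Q_q^-$ in a fixed time, within the corresponding set $W_{a,m}$. Since the sets $Q_q^-$ are open and forward invariant, each $G_a$ is also carried in a fixed time into those of its initial gates. Choose compact sets $S_q\subset Q_q^-$ containing all these images in their interiors. By Gronwall's inequality, these transport properties survive uniformly small changes of $H_*$.

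Apply Lemma 6 to every pair $S_p,O_p$. With $\Lambda$ large, use $\tau=\Lambda\tau_a$ at the initial and main gates belonging to $a$, and $\tau=\sqrt\Lambda$ at all other gates. The change made for one gate does not act in any other box, and the total change tends uniformly to zero as $\Lambda\to\infty$.

Every orbit from $G_a$ now passes successively through the sets $S_{y_{a,m}}$, at times $t_m$. With $t_0=0$,

$$t_{m+1}-t_m=\Lambda\tau_a\,(1+o(1)),\qquad\phi(t)\in W_{a,m}\quad\text{for }t_m\le t\le t_{m+1}.\tag{8}$$

The estimate is uniform in $m$ and in the orbit. Fix a large $\Lambda$.

*Step 5: A polynomial.* Equation (8) rests on finitely many statements of one form: every orbit from a compact set stays in an open set, and reaches another open set at a time in a bounded open interval. By compactness and Gronwall's inequality, such statements survive small changes of the initial point and uniformly small, possibly time-dependent, changes of the equation.

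We may therefore replace the interaction function by a uniformly close trigonometric polynomial, and a positive tolerance remains. Multiply this polynomial by $\Lambda$, which divides all times by $\Lambda$. Define $\theta(t_m/\Lambda)=m\tau_a$ and interpolate linearly. Then $|\theta'-1|<\delta$. On the $m$th interval, both $\phi(t)$ and $\gamma_a(\theta(t))$ are within $\varepsilon$ of $\gamma_a(m\tau_a)$, which proves Eq. (3). ∎

## V. APPLICATION: GENERAL COLLECTIVE DYNAMICS

Let $\Omega\subset\Delta$ be the set on which $\phi_2-\phi_1$ is strictly the largest of the $N$ cyclic gaps. Its $N$ relabelings are disjoint and cover $\Delta$ up to a null set. By symmetry, it suffices to prescribe the behavior on $\Omega$.

### A. Arbitrary motions

*Proof of Theorem 2.* Convergence in measure gives a subsequence converging almost everywhere. Hence a motion that can be engineered is admissible.

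Conversely, let $\Gamma$ be admissible and $N\ge4$. The space $C([0,T],\overline\Delta)$ is separable. Up to arbitrarily small volume, $\Omega$ therefore splits into finitely many sets $B_a$ on each of which $\Gamma_\phi$ is within $\varepsilon/4$ of one path $\gamma_a$. Extend $\gamma_a$ by a constant for $t>T$, and apply Theorem 1 with accuracy $\varepsilon/4$. For small $\delta$, uniform continuity gives $\|\gamma_a(\theta(t))-\gamma_a(t)\|<\varepsilon/4$ on $[0,T]$. The total error is less than $\varepsilon$.

For $N=2,3$, consider motions that bring all of $\Omega$ to one point at time $T/2$ and then follow a common path $\gamma$. If $N=2$, orbits are monotone, so a path that reverses direction cannot be approximated.

If $N=3$, choose a smooth planar path with a transversal self-crossing at times $t_1<t_2$ in $(T/2,T)$. Fix a small $s>0$ with $\gamma(t_1+s)\ne\gamma(t_2+s)$. Curves converging uniformly to $\gamma$ must intersect themselves at times $t_1'\to t_1$ and $t_2'\to t_2$. If these curves were orbits, uniqueness would give $\phi(t_1'+s)=\phi(t_2'+s)$, which is a contradiction in the limit. ∎

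### B. Flows with nonpairwise interactions

*Proof of Theorem 3.* By symmetry, $\Psi$ preserves $\overline\Delta$ and commutes with $\kappa$. Below, $C$ denotes constants depending only on $V$ and $T$.

Take a finite $\alpha$-net $Y\subset\overline\Delta$. For each $y\in Y$, choose $y'\in Y$ within $\alpha$ of $\Psi_1y$. Follow $\Psi_sy$ for a time $1-\alpha$, go straight to $y'$ in time $\alpha$, and repeat from $y'$. The resulting path $\gamma_y$ is eventually periodic and has speed at most $C$. It solves $\dot\gamma=V(\gamma)$ except on a fraction $\alpha$ of each unit interval. Gronwall's inequality gives

$$\|\gamma_y(t+s)-\Psi_s\gamma_y(t)\|\le C\alpha\qquad(t\ge0,\ 0\le s\le T).$$

Partition $\Omega$ into sets $B_y$ lying within $\alpha$ of $y$, and apply Theorem 1 with both tolerances equal to $\alpha$. Since $|\theta(t+s)-\theta(t)-s|\le\alpha T$, Eq. (4) holds with error $C\alpha$, outside volume $N\alpha$. Taking $\alpha$ small proves the first claim.

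For the second, place $n$ oscillators at phase $u$ and the others at $0$. Under Eq. (2),

$$\dot u=f_n(u)=\frac{N-n}N\,[H(-u)-H(0)]-\frac nN\,[H(u)-H(0)],$$

so $2f_2=f_1+f_3$ for every $H$. The three states with $u=1$ and $n=1,2,3$ are inequivalent under permutations. Choose a smooth symmetric function $\chi$ of the phase differences that is negative at the first and third and positive at the second, and set $V=\chi F_{\sin}$. Under $V$, the separation $u$ increases for $n=1,3$ and decreases for $n=2$.

If Eq. (4) held almost everywhere at $t=0$, it would hold on $\overline\Delta$ with a weak inequality, by continuity. For small $\varepsilon$ this forces $f_1(1)>0$, $f_3(1)>0$ and $f_2(1)<0$, which is impossible. ∎

## VI. REALIZATION BY DELAYED FEEDBACK

The tolerance in Theorem 1 lets us pass from the phase model to the oscillators themselves, for all time. Consider

$$\dot{\mathbf A}_i=\mathbf F(\mathbf A_i)+KI(t)\,\mathbf e,\qquad I(t)=\frac1N\sum_j\sum_\nu k_\nu\,[x_j(t-\tau_\nu)-a_0]^{n_\nu}.\tag{9}$$

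Here $\mathbf F$ is smooth and has an exponentially stable limit cycle, $x_j$ is a coordinate of $\mathbf A_j$ with cycle average $a_0$, and the sum over $\nu$ is finite. This is the feedback of Ref. [3], except that a power may occur with several delays. Let $x(\phi)$ be the waveform and $Z(\phi)$ the phase response in the direction $\mathbf e$.

**Corollary.** *Suppose that $x(\phi)$ attains its maximum at only one phase, and that all nonconstant Fourier coefficients of $Z$ are nonzero. Given the data of Theorem 1, there are parameters $k_\nu,\tau_\nu,n_\nu$ with the following property for all sufficiently small $K>0$. If the oscillators run freely on the cycle until $t=0$, with phases in $G_a$, then their phases satisfy Eq. (3) in the slow time $Kt$, with $2\varepsilon$ replaced by $3\varepsilon$.*

*Proof.* Put $g(\phi)=\sum_\nu k_\nu[x(\phi-\omega\tau_\nu)-a_0]^{n_\nu}$. The associated interaction function is [3]

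$$\widetilde H(u)=\frac1{2\pi}\int_0^{2\pi}Z(\vartheta)\,g(\vartheta+u)\,d\vartheta .$$

Normalized powers of $x-\min x$ tend to a point mass. For each $l\ge1$, some power of $x-a_0$ therefore has a nonzero $l$th Fourier coefficient. Convolving that power with a sinusoid gives any desired sinusoid of frequency $l$, and Riemann sums for the convolution have the form of $g$. By the assumption on $Z$, we can thus arrange $\sup\|F_{\widetilde H}-F_H\|<\eta/2$, with $H$ and $\eta$ from Theorem 1. Constant terms do not affect phase differences.

The signal $I$ is bounded while the oscillators are near the cycle, so exponential stability keeps them within $O(K)$ of it for all time. In terms of the smooth asymptotic phase [18], we then have $x_j(t-\tau_\nu)=x(\phi_j(t)-\omega\tau_\nu)+O(K)$. Uniformly in time,

$$\dot\phi_i=\omega+K\mathcal G_i(\phi)+O(K^2),\qquad\mathcal G_i=\frac{Z(\phi_i)}N\sum_jg(\phi_j).$$

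The average of $\mathcal G$ over common phase shifts is $F_{\widetilde H}$. Hence there is a smooth periodic $\mathcal W$ with $\omega\sum_j\partial_j\mathcal W=\mathcal G-F_{\widetilde H}$. In slow time, the differences of $\phi-K\mathcal W(\phi)$ obey Eq. (2) with a disturbance of size at most $\eta/2+O(K)$. The last part of Theorem 1 applies. ∎

For a harmonic waveform, the triangular calculation in Sec. IV A of Ref. [3] shows that one delay per power is enough.

## VII. CONCLUDING REMARKS

For four or more identical oscillators, and in the sense of approximation in measure, the first step of synchronization engineering has a solution whenever symmetry and cyclic order permit one.

The even part of $H$ plays no role in the linear stability of balanced clusters [3,4], but it is essential to Theorem 1. An odd $H$ gives a gradient system [9]. In our construction, an even force on one pair leaves the separation of that pair unchanged, so typical orbits pass through it. Even forces acting together on three or more oscillators move the group at will.

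Theorem 3 also bears on inference. For any symmetric model with $N\ge4$, finitely many records of phase differences, of finite length and precision and from uniformly random initial states, agree with those of a suitable model (1) with high probability. Tests for nonpairwise interactions that use such data must therefore restrict $H$ in advance. This is consistent with Ref. [10], since we approximate trajectories and not vector fields.

The results have several limitations. The function $H$ depends on $N$, and we give no bound on its degree or on the tolerance $\eta$, so the construction is not a practical recipe. Target patterns are reached to within $2\varepsilon$ rather than exactly, and the collective frequency is not prescribed. We have not decided whether Theorem 3 holds for $N=3$. The natural next question is how the required feedback order grows with the accuracy and the population size.

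## APPENDIX A: CAPTURE OF THE INITIAL STATES

We prove Lemma 5. Put $\ell=2\pi/M$ and $d=\ell/N$. Take $M$ so large that the $\ell$-neighborhood of $A$ has pairwise disjoint relabelings.

*1. Collapse.* The hyperplanes $u_{ij}\in L$ cut $\Delta$ into open convex *alcoves* of diameter at most $\ell$. Start with the sawtooth $H_0(u)=u-\ell\lfloor u/\ell\rfloor$. The number $H_0(u_{jk})-H_0(u_{ik})+H_0(u_{ij})$ equals $\ell$ if $H_0(u_{ik})<H_0(u_{ij})$, and is zero otherwise. Summing over $k$ gives

$$\dot u_{ij}=-H_0(u_{ij})+n_{ij}d,$$

where the integer $n_{ij}\in[1,N-1]$ is constant on each alcove. Hence $\dot\phi=-(\phi-c)$ there, for a point $c$ of the alcove whose differences lie in $d\mathbb Z\setminus L$.

Discard volume less than $\delta$ from $A$, leaving finitely many compact *pieces*. Each piece is specified by an alcove and a strict ordering of the coordinates of $x=\phi-c$. Their orbits stay a positive distance from the alcove walls. Modify $H_0$ in a neighborhood of $L$ that these orbits avoid, of radius less than $d/2$, so that it becomes Lipschitz and still vanishes on $L$.

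All further changes will be uniformly small and will vanish on $L$. We take them small enough to keep the orbits of the pieces in their alcoves.

*2. One-sided approach.* Choose a time $t_0$ at which $\|x\|<d/8$ on all pieces. For small $\rho>0$ with $\rho/\pi$ irrational, add a $d$-periodic Lipschitz function $g$ with $g(0)=0$, $|g|\le N\rho/2$, and

$$g(y)=-\tfrac12N\rho\operatorname{sign}y\qquad\text{for }\rho/2\le|y|\le d/4.$$

For a given piece, let $r_i\in\{1,\dots,N\}$ be the rank of $x_i$. Consider the convex region where $x$ has this ordering, consecutive gaps exceed $\rho/2$, and $\|x\|<d/4$. There the equation in $E$ becomes

$$\dot x=-(x-\rho r).$$

For small $\rho$, the piece lies in this region at time $t_0$, with all gaps larger than $\rho$. It then converges along straight lines to $p=c+\rho r$ inside the cone $p-C_k$, where $r_k=N$. Let $P$ be the set of these sinks. All elements of $D(P)$ are irrational multiples of $2\pi$.

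*3. Removal of resonances.* Add a small function $h$ that is constant near each point of $D(P)$, using fixed disjoint cutoffs. On a fixed ball about $p$, the equation becomes $\dot\phi=-(\phi-p-F_h(p))$. At a fixed late time, the piece was a compact subset of the open cone within this ball. For small $h$, it therefore approaches the displaced sink within the displaced cone.

Suppose that $u_{ij}(p)\equiv u_{i'j'}(p')\equiv\alpha$ for two distinct triples. Let $\mu_{p,i}$ be the sum of the unit point masses at $p_l-p_i$, $1\le l\le N$, on the circle. Let $\mathcal R$ be rotation by $-\alpha$, and put $\nu=\mu_{p,i}-\mu_{p',i'}$. The displacement separates the two differences by

$$\frac1N\int h\,d(\mathcal R\nu-\nu).$$

The measure $\mathcal R\nu-\nu$ is supported in $D(P)$, because its masses at zero cancel. If it vanished, the finitely supported measure $\nu$ would be invariant under an irrational rotation, and so would be zero. Then $\kappa^{i-1}p=\kappa^{i'-1}p'$. Our choice of $M$ would give $i=i'$ and $p=p'$, and hence $j=j'$, a contradiction.

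Each coincidence therefore survives only on a proper linear subspace of the values of $h$. A generic small $h$ makes the set of sinks nonresonant, with differences still outside $L$.

*4. Conversion to gates.* On a small separated ball about each sink we have $\dot z_i=-z_i$. Add the force $2\max(z_i,0)$, with a narrow cutoff, on each pair $(i,k)$. This produces Eq. (6) near the sink and leaves the field in its entrance cone unchanged. The change is arbitrarily small and does not act in the balls about the other sinks. Every piece therefore still reaches its cone, and enters its gate. ∎

## APPENDIX B: PASSAGE THROUGH AN OPENED GATE

We prove Lemma 6. Renumber so that the hub is $N$. Choose a point of $O$ with $z$-coordinates $b_i>0$, and put

$$c_i=\log(b_i/b_1),\qquad\lambda=\tau^{-2},\qquad R=\tau/2,\qquad\zeta_i=z_i/\lambda .$$

Let $f(\zeta)=1+\max(|\zeta|-R,0)$, and let $\nu\in(0,\frac12)$ be a small constant. Using forces on the pairs $(i,N)$ and $(i,1)$, we change the equations in $Q$ to

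$$\dot\zeta_i=f(\zeta_i)-\nu\tanh(\zeta_i-\zeta_1-c_i),\qquad1\le i<N.\tag{B1}$$

In the original variables these forces are bounded by $\lambda(R+1)=O(1/\tau)$, and they can be cut off within the arcs of $2Q$. We analyze Eq. (B1) on the whole space and check at the end that the orbit stays in $Q$.

Introduce

$$s_i=\int_0^{\zeta_i}\frac{d\zeta}{f(\zeta)},\qquad e_i=s_i-s_1-c_i.$$

Then $f(\zeta_i)=\max(1,e^{|s_i|-R})$, so

$$\dot s_1=1,\qquad|\dot e_i|\le\nu\min(1,e^{R-|s_i|}).$$

For $z_i$ in a compact set not containing zero, we have uniformly as $\tau\to\infty$

$$s_i=\operatorname{sign}(z_i)\,\big[R+\log(|z_i|/\lambda)+o(1)\big].\tag{B2}$$

Thus $|e_i(0)|\le C$ on $S$, with $C$ independent of $\tau$ and $\nu$. Put $C'=C+1+\max_i|c_i|$, and require $2\nu(2C'+1)<1$.

As long as $|e_i|\le C+1$, we have $|s_i-s_1|\le C'$. During the central period $|s_1|\le R-C'$, both $s_i=\zeta_i$ and $s_1=\zeta_1$, and therefore

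$$\dot e_i=-\nu\tanh e_i .$$

Outside this period, $|\dot e_i|\le\nu\min(1,e^{R+C'-|s_1|})$. So $e_i$ changes by at most $\nu(2C'+1)$ before the central period, and by at most the same amount after it. The bound $|e_i|<C+1$ consequently never fails.

The length of the central period tends to infinity with $\tau$, so $e_i=o(1)$ at its end. From then on,

$$|e_i|\le\nu(2C'+1)+o(1).$$

When $z_1$ reaches $b_1$, Eq. (B2) gives $z_i=b_i\exp(e_i)+o(1)$. This point lies in $O$ if $\nu$ is first chosen small and $\tau$ is then taken large. The elapsed time is the increment of $s_1$, which is $2R+O(\log\tau)$. Finally, every $z_i$ is increasing, so the orbit has stayed in the interior of $Q$. ∎
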